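\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}\ }{\par\medskip}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dtk}[1]{\frac{\mathrm{d}^{#1}}{\mathrm{d}t^{#1}}}
\newcommand{\sn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}

\title{\LARGE\bf Compositional consensus without input-to-state stability: sharp network conditions for diffusive protocols}
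\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansson and Tegling showed that a series connection of $n$ first-order consensus protocols achieves $n$th-order consensus if the inner protocols are sufficiently smooth, globally Lipschitz, and input-to-state stable. We remove the last two requirements for diffusive protocols, that is, state-dependent Laplacians whose edge gains are bounded above and away from zero on bounded sets. On an arbitrary time-varying directed network, all cascades of $n\geq2$ such protocols, with global gain bounds in the innermost one, reach consensus if and only if all linear diffusive first-order protocols converge at rate $O(t^{1-n})$. For sufficiently smooth protocols this gives $n$th-order consensus. For networks of bounded imbalance, including undirected ones, whose weights are bounded and have bounded derivatives, we obtain an explicit criterion. All sufficiently smooth diffusive compositions of order $n\geq2$ achieve $n$th-order consensus if and only if the number of jointly connected time windows in $[0,t]$, divided by $\log t$, tends to infinity. We apply the results to saturated and fading couplings, growing outages, and ergodic random networks.
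\end{abstract}

\section{Introduction}
First-order consensus needs very little from the network. With bounded directed weights, it suffices that a spanning tree accumulates over every time interval of some fixed length~\cite{moreau}. With undirected or cut-balanced weights, the intervals may grow arbitrarily fast~\cite{HT}. The disagreement then decays exponentially in the number of completed intervals~\cite{MG,SJ}.

Coordination of $n$th-order integrators~\cite{ren} is more delicate. Conventional protocols can lose stability as a fixed network grows~\cite{fragile}. On a time-varying network there is a further obstacle: velocity errors are integrated into position errors while the links are down.

Hansson and Tegling~\cite{source}, extending their serial consensus~\cite{serial}, proposed the closed loop
\begin{equation}\label{eq:comp}
\Big(\dt+\Lc_n\Big)\circ\cdots\circ\Big(\dt+\Lc_1\Big)(x)=0,
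\end{equation}
in which each $\Lc_k$ is a first-order consensus operator using relative feedback. Their main theorem gives $n$th-order consensus when $\Lc_1,\dots,\Lc_{n-1}$ are sufficiently smooth, globally Lipschitz, and input-to-state stable (ISS) for small inputs. They leave necessary conditions as an open direction.

The ISS hypothesis excludes much of the first-order theory. For linear protocols with a dwell time, ISS is equivalent to uniform joint connectivity~\cite[Thm.~1]{SJ}. It fails for every protocol if the outages have unbounded length, and it can fail on a fixed graph if the coupling fades with distance. Other designs for high-order agents on jointly connected networks appear in~\cite{cheng,chen}. Connectivity that weakens over time is treated in~\cite{ccp} for first-order consensus and for flocking, where positions need not agree. We know of no earlier exact condition for high-order consensus with relative feedback on non-uniformly connected networks.

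In this work we replace ISS by a convergence rate of the \emph{unforced} first-order system. For the class of diffusive operators, with global gain bounds in the innermost one, we prove that the rate $t^{1-n}$ is necessary and sufficient for all cascades of length $n\geq2$ to converge. No balance or uniform connectivity is assumed. Such cascades can be combined with ISS operators, and the resulting statement contains~\cite[Thm.~1]{source} as its first case.

For networks of bounded imbalance we turn the rate into a graph condition. If $m(t)$ counts the connected windows up to time $t$, the condition is $m(t)/\log t\to\infty$, for every $n\geq2$. In comparison, uniform connectivity makes $m(t)$ grow at least linearly. Without a bound on the imbalance, we show that each order imposes a strictly stronger condition than the one before. Our necessity statements concern the whole class of protocols on a given network. A particular design may converge on a network where another one fails.

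\paragraph*{Paper Outline}
Section~\ref{sec:problem} defines the protocols. Section~\ref{sec:main} states the theorems and derives them from lemmas proved in the Appendix. Sections~\ref{sec:app} and~\ref{sec:case} give applications and two worked networks, and Section~\ref{sec:concl} lists what remains open.

\subsection{Mathematical preliminaries}
\paragraph*{Graph theory}
There are $N\geq2$ agents. A \emph{network} is a measurable, locally bounded function $W:[0,\infty)\to\R_{\geq0}^{N\times N}$ with zero diagonal. The entry $W_{ij}$ is the weight of the edge $j\to i$. The weight entering a set $S$ of agents is
\[
W_S(t)=\sum_{i\in S,\,j\notin S}W_{ij}(t).
\]
For $\delta>0$, a compact interval $I$ is \emph{$\delta$-rooted} if the edges with $\int_IW_{ij}\geq\delta$ contain a directed spanning tree. Of two disjoint nonempty sets, one then misses the root, and that set satisfies $\int_IW_S\geq\delta$.

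\paragraph*{Norms and other notation}
We write $\|\cdot\|$ for the $\infty$-norm, $e_i$ for the unit vectors, $y_+=\max\{y,0\}$, and
\[
\sn{z}=\max_iz_i-\min_iz_i .
\]
For a matrix with $P\1=\1$, let $\sn{P}=\max_{\sn{z}=1}\sn{Pz}$. This quantity is submultiplicative, and $\sn P\leq\|P\|=1$ if $P$ is row stochastic. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Differential equations are understood in the sense of Carath\'eodory.

\subsection{Consensus}
\begin{definition}
A trajectory $z(t)\in\R^N$ achieves \emph{consensus} if $\sn{z(t)}\to0$. A trajectory $x$ achieves \emph{$n$th-order consensus} if each of $x,\dot x,\dots,x^{(n-1)}$ achieves consensus.
\end{definition}

\section{Problem Setup}\label{sec:problem}
As in~\cite{source}, the agents obey $x^{(n)}=u$, and $u$ is chosen to produce~\eqref{eq:comp}. A solution of~\eqref{eq:comp} is the first component $x=\xi_1$ of a solution of the cascade
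\begin{equation}\label{eq:cascade}
\dot\xi_k=-\Lc_k(\xi_k,t)+\xi_{k+1},\quad k=1,\dots,n,
\end{equation}
where $\xi_{n+1}=0$. The following holds for all operators in this paper.

\begin{ass}[Relative feedback]\label{ass:rel}
$\Lc_k(z+a\1,t)=\Lc_k(z,t)$ for all $z\in\R^N$, $a\in\R$, and $t\geq0$.
\end{ass}

\begin{definition}
An operator $\Lc$ is \emph{diffusive} on $W$ if it is Lipschitz in $z$ on bounded sets of $(z,t)$ and
\begin{equation}\label{eq:diff}
[\Lc(z,t)]_i=\sum_jg_{ij}(z,t)W_{ij}(t)(z_i-z_j),
\end{equation}
where the gains $g_{ij}$ are Borel functions with the following property. For every $R$ there is $K\geq1$ such that $g_{ij}(z,t)\in[1/K,K]$ for all $t\geq0$ and $\sn z\leq R$. The operator is \emph{uniformly diffusive} if one $K$ serves for all $R$.
\end{definition}

\begin{example}\label{ex:ops}
Let $W$ be bounded and
\[
[\Lc(z,t)]_i=\sigma_i\Big(\sum_jW_{ij}(t)f_{ij}(z_i-z_j)\Big),
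\]
where each $\sigma_i$ and $f_{ij}$ is locally Lipschitz, has the sign of its argument, and has a positive derivative at zero. This operator is diffusive, with products of secant slopes as gains. It covers the linear, saturated, and time-varying inner operators studied in~\cite{source}. It also covers $f(y)=y+y^3$, which is not globally Lipschitz, and the fading coupling $f(y)=y/(1+y^2)$. The latter is not ISS even for two permanently linked agents, since any constant input that pulls them apart overcomes the coupling at a large distance.
\end{example}

Let $\Gc_K$ be the set of measurable gains $g:[0,\infty)\to[1/K,K]^{N\times N}$. Write $L_g(t)$ for the Laplacian with weights $g_{ij}(t)W_{ij}(t)$, and $L(t)$ for the one with unit gains. The transition matrix $\Phi_g(t,s)$, $t\geq s$, of
\begin{equation}\label{eq:first}
\dot z=-L_g(t)z
\end{equation}
is row stochastic and invertible. The \emph{first-order rate} of the network is
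\[
\rho_K(t)=\sup_{g\in\Gc_K}\sn{\Phi_g(t,0)}\in(0,1].
\]
It is nonincreasing in $t$ and nondecreasing in $K$. It involves only the initial time $0$, so its decay implies no uniformity over initial times.

\subsection{Assumptions}
To pass from the states $\xi_k$ to the derivatives of $x$, we use the smoothness condition~\cite[Assumption~4]{source}.

\begin{ass}[Smoothness]\label{ass:smooth}
For $k\leq n-1$ we have $\Lc_k\in C^{n-1-k}$, and there is $\alpha\in\mathcal K$ such that
\[
\Big\|\dtk{j}\Lc_k(z(t),t)\Big\|\leq\alpha\Big(\max_{0\leq i\leq j}\|z^{(i)}(t)\|\Big)
\]
for all $0\leq j\leq n-1-k$, all $z\in C^j$, and all $t\geq0$.
\end{ass}

Call $W$ \emph{$n$-regular} if its derivatives of orders $0,\dots,n-2$ are continuous and bounded. By the chain rule, Example~\ref{ex:ops} satisfies Assumption~\ref{ass:smooth} if $W$ is $n$-regular and $\sigma_i,f_{ij}$ are smooth.

The next condition is the one we aim to remove. It is imposed on every $k\leq n-1$ in~\cite[Assumptions~2 and~3]{source}.

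\begin{ass}[Lipschitz and ISS]\label{ass:iss}
The operator $\Lc_k$ is piecewise continuous in $t$ and globally Lipschitz in $z$, uniformly in $t$. There are $M_k>0$, $\beta_k\in\mathcal{KL}$, and $\gamma_k\in\mathcal K$ such that the solutions of $\dot z=-\Lc_k(z,t)+w$ satisfy
\[
\sn{z(t)}\leq\beta_k(\sn{z(s)},t-s)+\gamma_k\big(\textstyle\sup_{\tau\geq s}\|w(\tau)\|\big)
\]
for $t\geq s$, whenever the supremum is at most $M_k$.
\end{ass}

The last assumption is needed only for the explicit graph criterion. Fix $\delta>0$. Put $t_0=0$, and let $t_{q+1}$ be the first $t$ for which $[t_q,t]$ is $\delta$-rooted. If there is none, put $t_{q+1}=\infty$ and stop. We call the intervals $[t_q,t_{q+1})$ \emph{windows} and set
\[
m(t)=\max\{q:t_q\leq t\}.
\]
A similar rescaling of time is used in~\cite{MG}.

\begin{ass}[Bounded imbalance]\label{ass:bal}
There are $\kappa\geq1$, $B\geq0$, and a function $b\geq0$ with integral at most $B$ over each window, such that for all $S$ and $t$
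\begin{equation}\label{eq:bal}
W_{S^c}(t)\leq\kappa W_S(t)+b(t).
\end{equation}
\end{ass}

The case $b=0$ is cut balance~\cite{HT}, which includes undirected and weight-balanced networks. The choice $b=\sum_{i,j}W_{ij}$ covers every directed network with bounded total weight per window. In particular, it covers bounded networks that are uniformly jointly connected.

\section{Main Results}\label{sec:main}
Our first theorem identifies the property of the network that replaces ISS.

\begin{theorem}\label{thm:rate}
Let $W$ be any network and let $n\geq2$. The following are equivalent.
\begin{itemize}
\item[i)] Whenever $\Lc_1,\dots,\Lc_n$ are diffusive on $W$ and $\Lc_1$ is uniformly diffusive, all states of~\eqref{eq:cascade} achieve consensus from every initial condition.
\item[ii)] For every $K$ and $g\in\Gc_K$, every solution of~\eqref{eq:first} satisfies $\sn{z(t)}=O(t^{1-n})$.
\item[iii)] For every $K$, $t^{n-1}\rho_K(t)\to0$.
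\end{itemize}
If these hold, every composition in i) that satisfies Assumption~\ref{ass:smooth} has a unique solution for each initial condition, and this solution achieves $n$th-order consensus. If, in addition,
\begin{equation}\label{eq:int}
\int_0^\infty t^{n-2}\rho_K(t)\dd t<\infty\quad\text{for every }K,
\end{equation}
then both consensus conclusions hold for every diffusive $\Lc_1$.
\end{theorem}

Operators of the two kinds can be mixed. Each power of $t$ in the first-order rate frees one more operator from Assumption~\ref{ass:iss}.

\begin{corollary}\label{cor:mixed}
Let $1\leq r\leq n$. Suppose that Assumption~\ref{ass:smooth} holds, and that Assumption~\ref{ass:iss} holds for $k\leq n-r$. If $r=1$, suppose that $\dot z=-\Lc_n(z,t)$ has unique solutions and that they achieve consensus. If $r\geq2$, suppose that $\Lc_{n-r+1},\dots,\Lc_n$ are diffusive, the first of them uniformly, on a network satisfying ii) with $r$ in place of $n$. Then~\eqref{eq:comp} has unique solutions, and they achieve $n$th-order consensus.
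\end{corollary}

The case $r=1$ is~\cite[Thm.~1]{source}, and the case $r=n$ uses no ISS. Our second theorem gives a criterion that can be read from the weights.

\begin{theorem}\label{thm:log}
Let $W$ satisfy Assumption~\ref{ass:bal}, let $n\geq2$, and consider the condition
\begin{equation}\label{eq:log}
\lim_{t\to\infty}\frac{m(t)}{\log t}=\infty .
\end{equation}
\begin{itemize}
\item[a)] Suppose that~\eqref{eq:log} holds and that all $\Lc_k$ are diffusive on $W$. For every solution of~\eqref{eq:cascade} there is $\lambda>0$ such that $\sn{\xi_k(t)}=O(e^{-\lambda m(t)})$ for all $k$. Under Assumption~\ref{ass:smooth}, $x$ achieves $n$th-order consensus.
\item[b)] Suppose that~\eqref{eq:log} fails and that $W$ is $n$-regular. Then some linear, uniformly diffusive composition satisfies Assumption~\ref{ass:smooth} and has a solution that does not achieve $n$th-order consensus.
\end{itemize}
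\end{theorem}

\subsection{From first-order rates to high-order consensus}
Theorem~\ref{thm:rate} rests on four lemmas. The first is~\cite[Lemma~2]{source}, stated here for individual solutions. Appendix~\ref{app:equiv} includes the argument for completeness.

\begin{lemma}\label{lem:equiv}
Under Assumption~\ref{ass:smooth}, the initial values of $x,\dots,x^{(n-1)}$ correspond bijectively to those of $\xi_1,\dots,\xi_n$. A solution $x$ achieves $n$th-order consensus if and only if all its states $\xi_k$ achieve consensus.
\end{lemma}

The second lemma estimates the cascade as a whole.

\begin{lemma}\label{lem:switch}
For diffusive operators,~\eqref{eq:cascade} has unique solutions on $[0,\infty)$, and
\begin{equation}\label{eq:growth}
\sn{\xi_k(t)}\leq\sn{\xi_k(0)}+\int_0^t\sn{\xi_{k+1}(s)}\dd s .
\end{equation}
If the gains of $\Lc_k,\dots,\Lc_n$, evaluated along a solution, belong to $\Gc_K$, then
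\begin{equation}\label{eq:bound}
\sn{\xi_k(t)}\leq\rho_K(t)\sum_{j=k}^n\frac{t^{j-k}}{(j-k)!}\sn{\xi_j(0)} .
\end{equation}
\end{lemma}
\begin{proofsketch}
(Full proof in Appendix~\ref{app:switch}.) The state $\xi_k$ is a superposition of unforced first-order trajectories that switch from one operator to the next. Each of them runs over all of $[0,t]$.
\end{proofsketch}

The supremum in $\rho_K(t)$ may require different gains for different $t$. The next two lemmas show that individual trajectories nevertheless detect the rate, even at the critical exponent.

\begin{lemma}\label{lem:single}
If $p>0$ and $t^p\rho_K(t)$ is unbounded, then there are a $C^\infty$ gain $g\in\Gc_K$ and a solution of~\eqref{eq:first} for which $t^p\sn{z(t)}$ is unbounded.
\end{lemma}

\begin{lemma}\label{lem:strict}
If $1\leq K<K'$ and $\rho_{K'}(t)\to0$, then $\rho_K(t)/\rho_{K'}(t)\to0$.
\end{lemma}
\begin{proofsketch}
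(Full proofs in Appendices~\ref{app:single} and~\ref{app:strict}.) For Lemma~\ref{lem:single} we concatenate slow gains. For Lemma~\ref{lem:strict} we pair a truncated extremal trajectory with its adjoint. This shows that the relative sensitivity to the gains diverges with the horizon.
\end{proofsketch}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Assume i), and take $\Lc_k(z,t)=L_g(t)z$ for all $k$. If $z$ solves~\eqref{eq:first}, then
\begin{equation}\label{eq:res}
\xi_k(t)=\frac{t^{n-k}}{(n-k)!}\,z(t)
\end{equation}
solves~\eqref{eq:cascade}. Consensus of $\xi_1$ gives ii).

Assume ii). By Lemma~\ref{lem:single}, $t^{n-1}\rho_{2K}(t)$ is bounded. Since $n\geq2$, we have $\rho_{2K}(t)\to0$, and Lemma~\ref{lem:strict} gives iii).

Assume iii), and fix a solution of~\eqref{eq:cascade}. We show by downward induction on $k$ that the gains of $\Lc_k,\dots,\Lc_n$ along it belong to some $\Gc_K$. For $k=n$ this follows from~\eqref{eq:growth}. If it holds for $k+1$, then~\eqref{eq:bound} gives
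\[
\sn{\xi_{k+1}(t)}=O\big(t^{n-k-1}\rho_K(t)\big)=o(t^{-k}).
\]
This is integrable if $k\geq2$, and also if $k=1$ and~\eqref{eq:int} holds. In these cases $\sn{\xi_k}$ is bounded by~\eqref{eq:growth}, and the claim follows after increasing $K$. In the remaining case, $k=1$ and $\Lc_1$ is uniformly diffusive, so the claim is immediate.

Now~\eqref{eq:bound} yields $\sn{\xi_k(t)}=o(t^{1-k})$ for every $k$. This proves i) and its extension under~\eqref{eq:int}. The statements about $x$ follow from Lemmas~\ref{lem:equiv} and~\ref{lem:switch}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
The outer $r$ states achieve consensus, by hypothesis or by Theorem~\ref{thm:rate}. The others exist and are unique by the Lipschitz condition, and we treat them as in~\cite[Lemma~3]{source}. Suppose that $\xi_{k+1}$ achieves consensus, and let $a$ be its first entry. Then $z=\xi_k-\1\int_0^ta$ solves $\dot z=-\Lc_k(z,t)+w$ with $w=\xi_{k+1}-a\1\to0$. Letting first $t$ and then $s$ tend to infinity in Assumption~\ref{ass:iss} gives $\sn{\xi_k}\to0$. Induction and Lemma~\ref{lem:equiv} finish the proof.
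\end{proof}

\begin{rem}\label{rem:scope}
Statement i) places no smoothness requirement on the operators. When it fails, the proof supplies a counterexample with $C^\infty$ gains, but their derivatives need not be bounded. For $n\geq3$ we therefore do not claim that iii) is necessary within the smaller class satisfying Assumption~\ref{ass:smooth}. The converse in Theorem~\ref{thm:log} does hold within that class.
\end{rem}

\subsection{From connectivity to first-order rates}
Theorem~\ref{thm:log} requires bounds on $\rho_K$ from both sides. The upper bound is a variant of known first-order estimates, namely~\cite[Prop.~2]{MG} for cut-balanced networks and those of~\cite{moreau,SJ} for uniformly connected ones. Its proof, in Appendix~\ref{app:upper}, uses the weighted sums of sorted states introduced in~\cite{HT} and developed in~\cite{MG}.

\begin{lemma}\label{lem:upper}
Let $[s,s']$ consist of $N-1$ consecutive $\delta$-rooted intervals, and let~\eqref{eq:bal} hold on it with $\int_s^{s'}b\leq B'$. Then $\sn{\Phi_g(s',s)}\leq\theta$ for all $g\in\Gc_K$, where $\theta\in(0,1)$ depends only on $N,K,\kappa,\delta,B'$.
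\end{lemma}

The lower bound says that bounded gains can make the average contraction per window arbitrarily weak. This holds even if some edges carry unbounded weight per window.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:bal}, for every integer $M\geq1$ there is $K$ such that
\[
\rho_K(t)\geq(2N)^{-1-m(t)/M}\quad\text{for all }t\geq0 .
\]
\end{lemma}
\begin{proofsketch}
(Full proof in Appendix~\ref{app:lower}.) Each window has a cut of bounded weight. We spread the largest value on one side and the smallest on the other. A pigeonhole argument selects gains for which every agent ends close to one of the two values.
\end{proofsketch}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
a) Lemma~\ref{lem:upper} with $B'=(N-1)B$ gives $\rho_K(t)\leq\theta^{\lfloor m(t)/(N-1)\rfloor}$. Under~\eqref{eq:log}, this decays faster than every power of $t$, so iii) and~\eqref{eq:int} hold. The proof of Theorem~\ref{thm:rate} shows that~\eqref{eq:bound} applies for some $K$. The stated rate follows because $t^{n-1}=e^{o(m(t))}$, and Lemma~\ref{lem:equiv} gives the statement about $x$.

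b) There is $C>0$ such that $m(t)\leq C\log t$ for arbitrarily large $t$. Take $M\geq2C\log(2N)$ in Lemma~\ref{lem:lower}. Then $\rho_K(t)\geq t^{-1/2}/(2N)$ at those times. By Lemma~\ref{lem:single}, there are a smooth $g\in\Gc_K$ and a solution $z$ of~\eqref{eq:first} with $t\sn{z(t)}$ unbounded.

Use $L_g$ for the operators $n-1$ and $n$, and $L$ for all others. Assumption~\ref{ass:smooth} holds, because $W$ is $n$-regular and $L_g$ need only be continuous and bounded. The cascade has a solution with $\xi_n=z$ and $\xi_{n-1}=tz$. By Lemma~\ref{lem:equiv}, the corresponding $x$ does not achieve $n$th-order consensus.
\end{proof}

\section{Applications of the Rate Conditions}\label{sec:app}
The first two propositions below concern the states $\xi_k$. Under Assumption~\ref{ass:smooth}, Lemma~\ref{lem:equiv} converts their convergence statements into $n$th-order consensus.

\subsection{Different networks for different operators}
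\begin{proposition}\label{prop:multi}
Let $\Lc_k$ be diffusive on a network $W^k$. Suppose that there are nonoverlapping intervals on each of which all $W^k$ satisfy the hypotheses of Lemma~\ref{lem:upper}, with fixed constants. Let $\mu(t)$ count those contained in $[0,t]$. If $\mu(t)/\log t\to\infty$, then all states of~\eqref{eq:cascade} achieve consensus.
\end{proposition}
\begin{proof}
In the product~\eqref{eq:kernel} of Appendix~\ref{app:switch}, at most $n-1$ of these intervals have a switching time in their interior. Each of the others contracts by $\theta$. Thus~\eqref{eq:bound} holds with $\theta^{\mu(t)-n+1}$ in place of $\rho_K(t)$. This decays faster than every power of $t$, so the induction in the proof of Theorem~\ref{thm:rate} applies.
\end{proof}

No balance or connectivity is required between the intervals.

\subsection{Random networks}
Random links often produce arbitrarily long outages, so that Assumption~\ref{ass:iss} fails almost surely. The following is a high-order counterpart of the discrete-time first-order criterion in~\cite{TJ}.

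\begin{proposition}
Let $W$ be a bounded, jointly measurable, stationary ergodic process. If the graph of $\mathbb EW(0)$ contains a directed spanning tree, then almost surely all states of every diffusive cascade on $W$, of every order, achieve consensus. Otherwise, almost surely every such cascade fails for some initial condition.
\end{proposition}
\begin{proof}
By the ergodic theorem, each edge of the tree has infinite total weight almost surely. Hence, for some $T$, the interval $[0,T]$ splits into $N-1$ consecutive $1$-rooted intervals with probability $p>0$. By the ergodic theorem again, the set of $s$ for which $[s,s+T]$ splits in this way has density $p$ almost surely. A maximal $T$-separated subset of its part in $[0,t]$ has at least $pt/(3T)$ points for large $t$. Lemma~\ref{lem:upper} applies to the corresponding intervals with $\kappa=1$ and $b=\sum_{i,j}W_{ij}$. Every $\rho_K$ therefore decays exponentially, and Theorem~\ref{thm:rate} applies with~\eqref{eq:int}.

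If there is no spanning tree, then almost surely two disjoint nonempty sets receive no weight at almost all times. If $\xi_n$ starts at $0$ on one set and at $1$ on the other, it keeps these values.
\end{proof}

\subsection{Comparison with other static feedback laws}
The logarithm in~\eqref{eq:log} is not peculiar to the compositional design. Let $X\in\R^{n(N-1)}$ collect the differences $x_i^{(j)}-x_N^{(j)}$ for $i<N$ and $0\leq j<n$.

\begin{proposition}
Let $n\geq2$ and $x^{(n)}=u(X,t)$, where $u$ is measurable in $t$ and $C^1$ in $X$. Suppose that $u(0,t)=0$ and $\|\partial_Xu\|\leq\ell(t)$, with $\ell$ locally integrable. If all solutions achieve $n$th-order consensus, then
\[
\liminf_{T\to\infty}\frac1{\log T}\int_0^T\ell(t)\dd t\geq\frac1{4N}.
\]
\end{proposition}
\begin{proof}
All trajectories of $X$ are bounded. For some $R$, the compact set $E$ of initial values with $\sup_t\|X(t)\|\leq R$ therefore has positive volume. Suppose that $\int_0^T\ell\leq\epsilon\log T$ for arbitrarily large $T$. Then some interval $[s,s+\sqrt T]\subset[0,T]$ has $\int\ell\leq2\epsilon T^{-1/2}\log T$.

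Consider a trajectory from $E$ on this interval. Each difference of order $n-1$ varies by at most $2R\int\ell$. By the mean value theorem, it also takes a value of modulus at most $2R/\sqrt T$. Hence the image of $E$ at time $s$ has volume $O(T^{-1/2}\log T)$. The vector field for $X$ has divergence at least $-2N\ell$, so Liouville's formula bounds the same volume below by $\mathrm{vol}(E)T^{-2N\epsilon}$. Thus $\epsilon\geq1/(4N)$.
\end{proof}

Suppose that $\ell$ is a constant multiple of $\sum_{i,j}W_{ij}$ and that the total weight per window is bounded. Then every such law, however it is tuned, needs $\liminf m(t)/\log t>0$.

\section{Case Studies}\label{sec:case}
Both examples use a smooth pulse $\varphi$ that is positive on $(0,1)$, vanishes elsewhere, and has integral one.

\subsection{A vehicle string with growing outages}
\begin{example}
Each vehicle observes its predecessor during short bursts:
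\[
W_{i+1,i}(t)=\sum_{q\geq1}\varphi(t-\tau_q),\qquad\tau_{q+1}\geq\tau_q+1,
\]
where $\tau_1>0$ and all other weights vanish. For $\delta=1$, each window contains one burst. Assumption~\ref{ass:bal} holds, and $W$ is $n$-regular for every $n$. By Theorem~\ref{thm:log}, all diffusive compositions of order $n\geq2$ that satisfy Assumption~\ref{ass:smooth} achieve $n$th-order consensus if and only if
\[
\log\tau_q=o(q).
\]
For instance, $\tau_q=q+e^{\sqrt q}$ is admissible, with $\tanh$ saturations or fading couplings in every operator. No diffusive operator on this network satisfies Assumption~\ref{ass:iss}, since a constant input to one vehicle produces a drift proportional to the outage length. For $\tau_q=2^q$, every first-order diffusive protocol still converges by Lemma~\ref{lem:upper}, but some second-order composition does not.
\end{example}

\subsection{A directed network that separates consecutive orders}
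\begin{example}
Fix $n\geq2$. Put $p=n-\frac12$, $s_q=2^{q^2}$, and $\epsilon_q=(s_q/s_{q+1})^p$ for $q\geq1$. Take three agents, with no links before $s_1$. Divide $[s_q,s_{q+1}]$ into four equal parts. In each part, activate one edge by a rescaled pulse, in the following order:
\[
\begin{array}{c|cccc}
\text{edge}&3\to2&1\to3&2\to3&1\to2\\\hline
\text{total weight}&\epsilon_q&q^2&1&q^2
\end{array}
\]
The weights and all their derivatives are bounded.

Let $z$ solve~\eqref{eq:first} with $g\in\Gc_K$ and $z(0)=(0,1,1)^\top$. Agent~1 never moves and $\Phi_g$ is nonnegative, so $\sn{\Phi_g(t,0)}\leq2\|z(t)\|$. Put $Y_q=z_3(s_q)+z_2(s_q)/\epsilon_q$, and take $q$ so large that $e^{-q^2/K}\leq\epsilon_{q+1}$. After the first part, $z_2\leq K\epsilon_qY_q$. After the second and third parts, $z_3$ obeys the same bound. The fourth part multiplies $z_2$ by at most $\epsilon_{q+1}$. Hence $Y_{q+1}\leq2K\epsilon_qY_q$, and
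\[
\rho_K(t)\leq t^{-p+o(1)}\quad\text{for every }K .
\]
Thus iii) and~\eqref{eq:int} hold, and every diffusive cascade of order $n$ achieves consensus.

With unit gains, the first and third parts give $z_3(s_{q+1})\geq\epsilon_qz_3(s_q)/4$. Consequently $s_q^n\sn{z(s_q)}\to\infty$. By~\eqref{eq:res}, the composition of order $n+1$ with unit gains has unbounded position errors.

No single part is rooted, so $m(t)=O(\sqrt{\log t})$ for every $\delta$. The example therefore also shows that Assumption~\ref{ass:bal} cannot be dropped from Theorem~\ref{thm:log}b).
\end{example}

\section{Conclusions}\label{sec:concl}
For diffusive protocols, the ISS and global Lipschitz hypotheses of the compositional consensus theorem can be replaced by polynomial decay of the unforced first-order system. With a uniformly diffusive innermost operator, the exact rate for cascades of length $n\geq2$ is $t^{1-n}$. Under bounded imbalance, all these orders share the threshold $m(t)/\log t\to\infty$.

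It remains open whether the restriction in Remark~\ref{rem:scope} is needed, and whether iii) alone suffices when $\Lc_1$ is merely diffusive. We have not treated delays, and our bounds on $\rho_K$ depend on the number of agents.

\appendix
\subsection{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}
\begin{proof}
Downward induction in~\eqref{eq:cascade} gives $\xi_k\in C^{n-k}$. For $k+j\leq n-1$,
\begin{equation}\label{eq:deriv}
\xi_k^{(j+1)}=\xi_{k+1}^{(j)}-\dtk{j}\Lc_k(\xi_k,t).
\end{equation}
By the chain rule and induction on $j$, $\xi_k^{(j)}$ equals $\xi_{k+j}$ plus a function of $(\xi_k,\dots,\xi_{k+j-1},t)$. For $k=1$ this is a triangular, and hence bijective, change of initial values.

Subtract from $\xi_k$ its first entry times $\1$. Assumptions~\ref{ass:rel} and~\ref{ass:smooth} then bound the norm of the last term of~\eqref{eq:deriv} by $\alpha(\max_{i\leq j}\sn{\xi_k^{(i)}})$. If all $\xi_k$ achieve consensus, induction on $j$ gives $\sn{\xi_k^{(j)}}\to0$ whenever $k+j\leq n$. If $x$ achieves $n$th-order consensus, the same statement follows by solving~\eqref{eq:deriv} for $\xi_{k+1}^{(j)}$ and using induction on $k$.
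\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
\begin{proof}
Solve for $\xi_n,\dots,\xi_1$ in turn. Each equation has a unique local solution. Let $g^k(t)$ be the gains of $\Lc_k$ along it, which are bounded on compact intervals of existence. Writing $\Phi_k=\Phi_{g^k}$, we have
\[
\xi_k(t)=\Phi_k(t,0)\xi_k(0)+\int_0^t\Phi_k(t,s)\xi_{k+1}(s)\dd s .
\]
The matrices are stochastic, which excludes finite escape and proves~\eqref{eq:growth}.

Iterating this formula expresses $\xi_k(t)$ as a sum over $j=k,\dots,n$. The term $j=k$ is $\Phi_k(t,0)\xi_k(0)$. For $j>k$, the term is the integral of
\begin{equation}\label{eq:kernel}
\Phi_k(t,s_k)\Phi_{k+1}(s_k,s_{k+1})\cdots\Phi_j(s_{j-1},0)\,\xi_j(0)
\end{equation}
over the simplex $0\leq s_{j-1}\leq\dots\leq s_k\leq t$. The matrix product equals $\Phi_g(t,0)$, where $g\in\Gc_K$ follows $g^j,\dots,g^k$ on the successive subintervals. Its seminorm is at most $\rho_K(t)$. The simplex has volume $t^{j-k}/(j-k)!$, and~\eqref{eq:bound} follows.
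\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}\label{app:single}
\begin{proof}
We use a standard gliding hump construction. Suppose that $g$ has been chosen on $[0,s]$, and put $P=\Phi_g(s,0)$. For $h\in\Gc_K$ and $t\geq s$,
\[
\sn{\Phi_h(t,0)}\leq\sn{\Phi_h(t,s)}\leq\sn{\Phi_h(t,s)P}\,\sn{P^{-1}} .
\]
Given $q$, we can therefore extend $g$ to an interval $[0,s']$ with $s'\geq s+1$ so that $(s')^p\sn{\Phi_g(s',0)}>q$. The transition matrix depends continuously on $g\in L^1(s,s')$. We may thus take the new piece smooth, with values in $[1/K,K]$, and equal to one near both endpoints.

Starting at $s=0$ and taking $q=1,2,\dots$ gives a smooth $g$ with $t^p\sn{\Phi_g(t,0)}$ unbounded. Since $\sn{\Phi_g}\leq\sum_i\sn{\Phi_ge_i}$, one of the initial values $e_i$ gives the required solution.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strict}}\label{app:strict}
\begin{proof}
Put $E(s)=\exp(2K'\int_0^s\sum_{i,j}W_{ij})$. Gronwall's inequality gives $\sn{\Phi_g(s,0)^{-1}}\leq E(s)$ for $g\in\Gc_{K'}$. Choose $0=s_0<s_1<\cdots$ with
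\[
E(s_q)\rho_{K'}(s_{q+1})\leq\tfrac12 .
\]
It suffices to prove, for every integer $Q\geq1$, that
\begin{equation}\label{eq:strict}
\rho_{K'}(T)\geq(K'/K)^{Q/2}\rho_K(T)\quad\text{for }T\geq s_Q .
\end{equation}

\emph{Step 1: An extremal trajectory.}
Fix $T\geq s_Q$ and $H\in[K,K')$. On $[0,T]$, the set $\Gc_H$ is weak-$*$ compact. The map $g\mapsto\Phi_g(T,0)$ is weak-$*$ continuous, by the Arzel\`a--Ascoli theorem and the integral equation for $\Phi_g$. Hence there are $g\in\Gc_H$, a solution $z$ of~\eqref{eq:first} with $\sn{z(0)}=1$, and agents $i_+,i_-$ such that $z_{i_+}(T)-z_{i_-}(T)=\rho_H(T)$. Define
\[
\psi(t)^\top=(e_{i_+}-e_{i_-})^\top\Phi_g(T,t)/\rho_H(T).
\]
Then $\dot\psi^\top=\psi^\top L_g$ and $\psi^\top z\equiv1$. Since $\Phi_g(T,s)=\Phi_g(T,0)\Phi_g(s,0)^{-1}$,
\begin{equation}\label{eq:dual}
|\psi(s)^\top y|\leq E(s)\sn y\quad\text{for all }y\in\R^N .
\end{equation}

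\emph{Step 2: Its sensitivity.}
Write $a_{ij}=g_{ij}W_{ij}$ and
\[
\Sigma(t)=\sum_{i,j}a_{ij}|\psi_i|\,|z_i-z_j| .
\]
For $q<Q$, let $f$ be the projection of $\R$ onto $[\min_iz_i(s_{q+1}),\max_iz_i(s_{q+1})]$, and put $F=\sum_i\psi_if(z_i)$. Then $F(s_{q+1})=1$, while~\eqref{eq:dual} gives $F(s_q)\leq E(s_q)\rho_{K'}(s_{q+1})\leq\frac12$.

The function $f$ is nondecreasing and $1$-Lipschitz. Almost everywhere we can therefore write $\dt f(z_i)=\lambda_i\dot z_i$ and $f(z_i)-f(z_j)=\lambda_{ij}(z_i-z_j)$, with $\lambda_i,\lambda_{ij}\in[0,1]$. It follows that
\[
\dot F=\sum_{i,j}a_{ij}\psi_i(z_i-z_j)(\lambda_{ij}-\lambda_i)\leq\Sigma .
\]
Thus $\int_{s_q}^{s_{q+1}}\Sigma\geq\frac12$, and $\int_0^T\Sigma\geq Q/2$.

\emph{Step 3: Enlarging the gain range.}
For $\epsilon>0$ put
\[
g^\epsilon_{ij}=g_{ij}\exp\big(\epsilon\,\mathrm{sign}(\psi_i(z_j-z_i))\big),
\]
so that $g^\epsilon\in\Gc_{He^\epsilon}$. Let $z^\epsilon$ be the corresponding solution from $z(0)$. On $[0,T]$ we have $z^\epsilon=z+O(\epsilon)$, and so
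\begin{align*}
\frac{\rho_{He^\epsilon}(T)}{\rho_H(T)}&\geq\psi(T)^\top z^\epsilon(T)
=1+\int_0^T\psi^\top(L_g-L_{g^\epsilon})z^\epsilon\\
&=1+\epsilon\int_0^T\Sigma+O(\epsilon^2).
\end{align*}
Hence the nondecreasing function $v\mapsto\log\rho_{e^v}(T)$ has lower right derivative at least $Q/2$ throughout $[\log K,\log K')$. The increment of a nondecreasing function is at least the integral of its derivative. This proves~\eqref{eq:strict}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
The weights $g_{ij}W_{ij}$ satisfy the hypotheses with $(K^2\kappa,\delta/K,KB')$ in place of $(\kappa,\delta,B')$. We may therefore assume unit gains.

\emph{Step 1: Sorted states.}
Let $y\geq0$ solve $\dot y=-Ly$, and sort its entries as $y_{(1)}\leq\dots\leq y_{(N)}$, breaking ties by index. Let $S_q$ be the agents in the first $q$ places, and put $d_q=y_{(q+1)}-y_{(q)}$, with $d_N=0$. The sorted entries are absolutely continuous. Two such functions have equal derivatives almost everywhere on the set where they agree, so the sorted entries satisfy the relabeled equation almost everywhere.

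Put $V_r=\sum_{i\leq r}\kappa^{-i}y_{(i)}$, and expand $\dot V_r$ in the gaps $d_q$. In the sorted labels, the coefficient of $d_q$ is
\[
\sum_{i\leq\min\{q,r\},\ j>q}\kappa^{-i}W_{ij}-\sum_{q<i\leq r,\ j\leq q}\kappa^{-i}W_{ij}.
\]
It is nonnegative for $q>r$, and at least $\kappa^{-r}W_{S_r}$ for $q=r$. For $q<r$ it is at least $\kappa^{-q}W_{S_q}-\kappa^{-q-1}W_{S_q^c}\geq-\kappa^{-q-1}b$. Since $d_q\leq y_{(q+1)}$, we obtain
\[
\dot V_r\geq\kappa^{-r}W_{S_r}d_r-bV_r .
\]
Also, $\kappa^{-N}y_{(r)}\leq V_r\leq Ny_{(r)}$. With $c=e^{-B'}\kappa^{-N}/N$, it follows that for $s\leq\tau\leq t\leq s'$
\begin{equation}\label{eq:persist}
y_{(r)}(t)\geq c\Big(y_{(r)}(\tau)+\int_\tau^tW_{S_r}d_r\Big).
\end{equation}

\emph{Step 2: Contraction.}
Normalize a solution so that $\min_iy_i(s)=0$ and $\max_iy_i(s)=1$. Then $y$ and $y'=\1-y$ are both nonnegative solutions. Consider the property
\begin{equation}\label{eq:inv}
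y_{(r+1)}\geq\epsilon,\qquad y'_{(r'+1)}\geq\epsilon .
\end{equation}
At time $s$ it holds with $\epsilon=\frac12$, $r=\#\{i:y_i(s)<\frac12\}$, and $r'=N-r$.

Suppose that it holds at the start of a $\delta$-rooted subinterval, with $r,r'\geq1$ and $\epsilon\leq\frac12$. By~\eqref{eq:persist}, both entries in~\eqref{eq:inv} stay at least $c\epsilon$. If $y_{(r)}$ or $y'_{(r')}$ is at least $c\epsilon/2$ at some time in the subinterval, then it is at least $c^2\epsilon/2$ at the end.

Otherwise, the gaps $d_r$ of $y$ and $d'_{r'}$ of $y'$ exceed $c\epsilon/2$ throughout. The sets below these gaps are then constant. They are disjoint, since $y_i<\frac12$ on one and $y_i>\frac12$ on the other. One of them receives weight at least $\delta$. By~\eqref{eq:persist}, $y_{(r)}$ or $y'_{(r')}$ is at least $c^2\delta\epsilon/2$ at the end.

In both cases,~\eqref{eq:inv} holds at the end with $r+r'$ reduced by one and $\epsilon$ multiplied by $c'=c^2\min\{1,\delta\}/2$. After at most $N-1$ subintervals, $r=0$ or $r'=0$. Thus $\theta=1-\frac12(c')^{N-1}$ has the required property.
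\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{proof}
Fix the constants
\begin{gather*}
\eta=\frac1{8MN},\qquad\Lambda=\log\frac N\eta,\qquad\nu=\frac\eta{N^2\Lambda},\\
D=(1+\kappa)N^2\delta+B,\\
J=D+2\big(N+\kappa(N+D)+B\big),\\
K=\max\{1+\Lambda\nu^{-N},\,J/\eta\}.
\end{gather*}
Note that $\Lambda>1>\nu$. Divide $[0,t]$ into the $m(t)+1$ intervals $[t_q,\min\{t_{q+1},t\}]$, and let $[s,s']$ be one of them. Steps 1--3 prove the following claim, which is trivial if $s=s'$. For every nonconstant $v\in\{0,1\}^N$ there are $g\in\Gc_K$ and a nonconstant $v'\in\{0,1\}^N$ such that
\begin{equation}\label{eq:claim}
\|\Phi_g(s',s)v-v'\|\leq2\eta .
\end{equation}

\emph{Step 1: A cut of bounded weight.}
For $\tau<s'$, the interval $[s,\tau]$ is not $\delta$-rooted. Some nonempty proper set $S$ then has no entering edge of accumulated weight at least $\delta$, so $\int_s^\tau W_S\leq N^2\delta$. There are finitely many sets, so one $S$ serves for $\tau$ arbitrarily close to $s'$. By~\eqref{eq:bal},
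\[
\int_s^{s'}(W_S+W_{S^c})\leq D .
\]
Since $v$ is nonconstant, it differs on some pair of agents on opposite sides of the cut. After exchanging $S$ and $S^c$ if needed, $v$ has an entry $1$ in $S$ and an entry $0$ in $S^c$.

\emph{Step 2: An auxiliary trajectory.}
For a constant $G\geq1$, define $y$ on $S$ by
\begin{equation}\label{eq:aux}
\dot y_i=G\sum_{j\in S}W_{ij}(y_j-y_i)_+,\qquad y_i(s)=v_i .
\end{equation}
Each $y_i$ is nondecreasing and stays in $[0,1]$. We choose $G$ so that every $y_i(s')$ is within $\eta$ of $0$ or $1$.

For $\omega>0$, let $R_\omega(\tau)$ be the set of agents $i$ for which there are $i_0,\dots,i_l=i$ in $S$, with $l\geq0$ and $v_{i_0}=1$, and times $s\leq\tau_0\leq\dots\leq\tau_l\leq\tau$, such that
\[
\int_{\tau_{r-1}}^{\tau_r}W_{i_ri_{r-1}}\geq\omega,\qquad r=1,\dots,l .
\]
By removing loops we may take $l<N$. These sets grow as $\tau$ increases and as $\omega$ decreases. Along such a chain, monotonicity and scalar comparison in~\eqref{eq:aux} give $y_{i_r}(\tau_r)\geq y_{i_{r-1}}(\tau_{r-1})-e^{-G\omega}$. Hence
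\begin{equation}\label{eq:reached}
y_i(s')\geq1-Ne^{-G\omega}\quad\text{for }i\in R_\omega(s').
\end{equation}

Next suppose that $S\setminus R_\omega(s')$ is nonempty, and let $\bar y(\tau)$ be the largest $y_i(\tau)$ with $i\in S\setminus R_\omega(\tau)$. This function starts at zero and has finitely many jumps, all downward. Between jumps, its derivative is at most $G\sum W_{ij}$, summed over $j\in R_\omega(\tau)$ and $i\in S\setminus R_\omega(\tau)$. A given pair occurs in this sum during an interval. Over that interval $\int W_{ij}\leq\omega$, since otherwise $i$ would have joined $R_\omega$ earlier. Therefore
\begin{equation}\label{eq:unreached}
y_i(s')\leq N^2G\omega\quad\text{for }i\in S\setminus R_\omega(s').
\end{equation}

Among the nested nonempty sets $R_{\nu^r}(s')$, $r=0,\dots,N$, two consecutive ones coincide. Say $R_\omega(s')=R_{\nu\omega}(s')$, and take $G=\Lambda/\omega\in[1,\Lambda\nu^{-N}]$. Apply~\eqref{eq:reached} with $\omega$ and~\eqref{eq:unreached} with $\nu\omega$. Each $y_i(s')$ is then at least $1-\eta$ or at most $\eta$.

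On $S^c$, make the same construction for $1-y_i$. The combined vector solves $\dot y=-L_hy$, with measurable gains $0\leq h_{ij}\leq\Lambda\nu^{-N}$ that vanish across the cut. One entry stays at $1$ and one stays at $0$. Thus $\|y(s')-v'\|\leq\eta$ for a nonconstant $v'\in\{0,1\}^N$.

\emph{Step 3: Making all gains positive.}
Put
\[
U^\pm=\sum_{i,j\in S}W_{ij}\big(\pm(y_j-y_i)\big)_+ .
\]
Summing~\eqref{eq:aux} gives $\int_s^{s'}U^+\leq N$. For $A\subset S$, inequality~\eqref{eq:bal} applied to $A^c$ gives
\[
\sum_{i\in A,\,j\in S\setminus A}W_{ij}\leq\kappa\sum_{i\in S\setminus A,\,j\in A}W_{ij}+\kappa W_{S^c}+b .
\]
Take $A=\{i\in S:y_i>a\}$ and integrate over $a\in[0,1]$. This yields $U^-\leq\kappa U^++\kappa W_{S^c}+b$, so $\int_s^{s'}U^-\leq\kappa(N+D)+B$. The same two bounds hold for $1-y_i$ on $S^c$, and the cut edges contribute at most $D$. Altogether,
\[
\int_s^{s'}\|Ly\|\leq\int_s^{s'}\sum_{i,j}W_{ij}|y_i-y_j|\leq J .
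\]
Set $g_{ij}=h_{ij}+1/K\in[1/K,K]$. Then $\dot y=-L_gy+Ly/K$. Variation of constants gives $\|y(s')-\Phi_g(s',s)v\|\leq J/K\leq\eta$, which proves~\eqref{eq:claim}.

\emph{Step 4: Blocks of windows.}
Consider a block of at most $M$ consecutive intervals, and a state $z$ at its start, scaled so that $\sn z=1$. Splitting at the largest gap gives a nonconstant $v\in\{0,1\}^N$ and a number $a$ such that $z_i\geq a+1/N$ where $v_i=1$, and $z_i\leq a$ where $v_i=0$.

Apply~\eqref{eq:claim} on each interval in turn. Stochastic matrices do not increase the errors, so the transition matrix $P$ of the block satisfies $\|Pv-v''\|\leq2M\eta=1/(4N)$ for some nonconstant $v''\in\{0,1\}^N$. A row with $v''_i=1$ puts mass at most $1/(4N)$ on the lower group, so $[Pz]_i\geq a+3/(4N)$. In the same way, $[Pz]_i\leq a+1/(4N)$ if $v''_i=0$. Hence $\sn{Pz}\geq1/(2N)$.

The interval $[0,t]$ consists of at most $1+m(t)/M$ blocks. Choosing the gains block by block proves the lemma.
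\end{proof}

\begin{thebibliography}{99}
\bibitem{moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.
\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013. arXiv:1102.2361.
\bibitem{MG} S.~Martin and A.~Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013. Numbering as in arXiv:1105.2755.
\bibitem{SJ} G.~Shi and K.~H. Johansson, ``Multi-agent robust consensus: Convergence analysis and application,'' arXiv:1108.3226, 2011.
\bibitem{ren} W.~Ren, K.~Moore, and Y.~Chen, ``High-order consensus algorithms in cooperative vehicle systems,'' in \emph{Proc. IEEE Int. Conf. Networking, Sensing and Control}, 2006.
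\bibitem{fragile} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023.
\bibitem{source} J.~Hansson and E.~Tegling, ``Compositional design for time-varying and nonlinear coordination,'' arXiv:2504.07226, 2025.
\bibitem{serial} J.~Hansson and E.~Tegling, ``A closed-loop design for scalable high-order consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
\bibitem{cheng} L.~Cheng \emph{et al.}, ``Reaching a consensus in networks of high-order integral agents under switching directed topology,'' arXiv:1304.3972, 2013.
\bibitem{chen} Y.~Chen, T.~Liu, and J.~Huang, ``Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems,'' arXiv:2602.07975, 2026.
\bibitem{ccp} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.
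\bibitem{TJ} A.~Tahbaz-Salehi and A.~Jadbabaie, ``Consensus over ergodic stationary graph processes,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\end{thebibliography}

\end{document}
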